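# PRINCIPAL STRUCTURE AND FLOW AUGMENTATION FOR INTEGER-VALUED $d$-SUBMODULAR FUNCTIONS

Claude

*Autonomous unpublished manuscript*

This paper studies the simultaneous minimization of any number of nonnegative integer-valued $d$-submodular functions over the labelings of $n$ variables by $d$ labels. Every labeling of total value at most $k$ is shown to be dominated by a member of one of $2^{O(k^2\log k)}d^{O(k)}$ Boolean lattices on which all the functions are submodular. A flow augmentation then replaces these by $2^{O(k^2\log k)}(d\log n)^{O(k)}$ distributive lattices on which all the functions are modular. Hence weighted and multi-budgeted minimization over such labelings is fixed-parameter tractable in $k$ and $d$, provided that the sum can be minimized in polynomial time over the partial labelings extending a given one. This condition holds for bisubmodular functions, for sums of $d$-submodular terms of bounded arity, and for multiway partitions of connectivity functions.

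Mathematics Subject Classification (2020): 90 C 27, 05 B 35, 68 Q 27

## 1. Introduction

The minimizers of a submodular function form a distributive lattice, which splits the ground set into partially ordered blocks. This is the origin of the *principal partition* [8] and of the *principal structure* of Fujishige [3]. S. Iwata [9] related the two notions. He proved that the sets whose value cannot be lowered by adding elements are exactly those that occur in the principal partition with respect to some minimal nonnegative superbase. Thus a family of unimprovable sets, which need not be closed under union, is displayed by a collection of principal partitions.

A decomposition of an actual system is seldom judged by one number. One may count the couplings of each physical kind separately, or attach prices to the couplings while bounding their number. This leads to several functions $f_1,\dots,f_m$, and the unimprovable objects are now the Pareto-optimal ones. Weighted sums do not find them all: among the value vectors $(0,3)$, $(2,2)$, $(3,0)$, the second minimizes no nonzero nonnegative combination. Moreover, one often wants more than two parts. We ask whether the Pareto-optimal values can still be displayed by principal partitions, and by how few.

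For cuts in a digraph, an answer is given by the *flow augmentation* of Kim–Kratsch–Pilipczuk–Wahlström [11]. They construct $2^{O(k^4\log k)}(\log n)^{O(k^3)}$ sets of arcs such that every minimal $s$–$t$ cut with at most $k$ arcs becomes a minimum cut when one of these sets is added with infinite capacity. This settled the parameterized complexity of many weighted problems, by reductions to digraphs [11, 12, 13]. Multi-budgeted cuts had been treated earlier in [15], where two budgets are shown to give an NP-hard problem when $k$ is unrestricted.

Not every submodular function can be expressed by cuts [21], and less is known beyond graphs. Oum–Sokołowski [19] encode all sets of value $k$ of one connectivity function by $O(n^{4k})$ lattices. Huynh–Kim–Oum–Sharma–Sokołowski [7] prove that multiway partition for one connectivity function is fixed-parameter tractable. They remark that flow augmentation rests on graph notions with no obvious meaning for submodular functions.

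A common framework for problems with $d$ parts is that of *$d$-submodular functions* [6], usually called $k$-submodular, and bisubmodular when $d=2$. Y. Iwata–Wahlström–Yoshida [10] showed that they provide half-integral relaxations of NP-hard problems such as clause deletion for 2-SAT and unique label cover. They derived fixed-parameter algorithms for the unweighted problems from these relaxations.

Our aim is to answer the above question in this framework, for nonnegative integer-valued functions and labelings of total value at most $k$. The first theorem (Theorem 3.4) uses the principal structure to reduce a $d$-submodular system to $2^{O(k^2\log k)}d^{O(k)}$ ordinary submodular systems, with no loss in any of the $m$ criteria. The number of systems depends on neither $n$ nor $m$.

The second theorem (Theorem 4.2) displays all Pareto-optimal value vectors of sum at most $k$ on $2^{O(k^2\log k)}(d\log n)^{O(k)}$ distributive lattices, each giving a principal partition common to all the functions. Both existence statements need no further hypothesis. The algorithms need a minimization oracle for the relaxation, described in § 2.1.

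Section 2 collects the basic facts on $d$-submodular systems. The first theorem is proved in Section 3. Section 4 develops the flow augmentation, proves the second theorem, and discusses its applications.

## 2. Preliminaries on $d$-Submodular Systems

See Fujishige [4] for submodular functions in general. Logarithms are to base 2, and we assume $n,m,k,d\ge2$ in all bounds.

### 2.1. Labelings and Domination

Let $V$ be a set of $n$ variables. A *literal* is a pair $(v,a)$ with $v\in V$ and $a\in\{1,\dots,d\}$. Two different literals on the same variable *conflict*. A *partial labeling* is a set of literals without conflicts, and it is a *labeling* if it covers every variable.

For partial labelings $S$ and $S'$, let $S\sqcup S'$ be obtained from $S\cup S'$ by deleting both literals of every conflicting pair. We write $S\triangleleft M=(S\sqcup M)\sqcup M$. This is the result of overwriting $S$ by $M$.

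A function $h$ on partial labelings is *$d$-submodular* if

$$h(S)+h(S')\ge h(S\cap S')+h(S\sqcup S').\tag{1}$$

On the subsets of a fixed partial labeling this is ordinary submodularity. For two labelings it reads

$$h(X)+h(Y)\ge 2h(X\cap Y).\tag{2}$$

A *$d$-submodular system* is a family $f_1,\dots,f_m$ of $d$-submodular functions whose values on all partial labelings are nonnegative integers. We put $f=f_1+\dots+f_m$. We say that $Y$ *dominates* $X$ if $f_e(Y)\le f_e(X)$ for every $e$. A labeling is *Pareto-optimal* if every labeling dominating it has the same values.

For a partial labeling $T$, put

$$\lambda(T)=\min\{f(S)\mid S\supseteq T,\ S\text{ a partial labeling}\}.$$

Our algorithms use value oracles for the $f_e$ and an oracle for $\lambda$. Oracle calls and arithmetic operations count as single steps.

The function $\lambda$ is computable in polynomial time from value oracles when $d=2$ [17]. The same holds for every $d$ when $f$ is an explicit sum of $d$-submodular terms of bounded arity [14]. We also use the fact that an ordinary submodular function can be minimized in polynomial time over a lattice of sets described by implications [20].

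### 2.2. Anchors and Tight Pairs

A subset $A$ of a partial labeling $M$ is an *anchor* of $M$ if $f_e(S)\ge f_e(M)$ for all $e$ and all $S$ with $A\subseteq S\subseteq M$. The second part of the following lemma is a version, for several functions, of the persistence used in [10].

**Lemma 2.1.** *Every partial labeling $M$ has an anchor of size at most $f(M)$. If $A$ is an anchor of $M$, then every labeling $X\supseteq A$ is dominated by $X\triangleleft M$.*

**Proof.** The function $\widehat f_e(A)=\min\{f_e(S)\mid A\subseteq S\subseteq M\}$ is monotone and submodular, with integer values between $0$ and $f_e(M)$. As long as $\widehat f_e(A)<f_e(M)$, some single literal increases it. Hence it reaches $f_e(M)$ on a set of at most $f_e(M)$ literals. The union of these sets over $e$ is an anchor.

If $S\supseteq A$, then $S\sqcup M\supseteq A$ and

$$f_e(S\sqcup M)\le f_e(S)+f_e(M)-f_e(S\cap M)\le f_e(S).$$

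Applying this twice gives the second statement. ∎

Up to a constant, $\widehat f_e$ is the rank function of the minimal nonnegative superbases in [9]. The small anchors are unions of supports of such superbases.

For labelings $L$ and $R$, let $[L,R]$ be the set of labelings contained in $L\cup R$. The map $X\mapsto X\cap R$ identifies $[L,R]$ with the Boolean lattice of the sets between $L\cap R$ and $R$. We call $(L,R)$ a *tight pair* if $f(L)+f(R)=2f(L\cap R)$. By (2), this equality then holds for each $f_e$.

**Lemma 2.2.** *If $(L,R)$ is tight, then each $f_e$ is submodular on $[L,R]$, and every labeling containing $L\cap R$ is dominated by a member of $[L,R]$.*

**Proof.** By (2), every labeling $X$ satisfies

$$f_e(X)\ge 2f_e(X\cap R)-f_e(R).\tag{3}$$

If $X\in[L,R]$, then $X\cap L$ and $X\cap R$ have union $X$ and intersection $L\cap R$. Therefore

$$\begin{aligned}2f_e(X)&\le 2f_e(X\cap L)+2f_e(X\cap R)-2f_e(L\cap R)\\&\le f_e(X)+2f_e(X\cap R)-f_e(R),\end{aligned}$$

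where the second line uses (2) and tightness. Thus (3) is an equality on $[L,R]$, and its right-hand side is submodular there.

For a labeling $X\supseteq L\cap R$, take $X'\in[L,R]$ with $X'\cap R=X\cap R$. Then $X'$ dominates $X$ by (3). ∎

### 2.3. Principal Structure

Fix a partial labeling $T$, and let

$$\mathscr M=\{S\mid S\supseteq T,\ f(S)=\lambda(T)\}.$$

This family is closed under $\cap$ and $\sqcup$, and each $f_e$ satisfies (1) with equality on it.

A literal $u$ is *admissible* if it belongs to a member of $\mathscr M$. We denote by $D(u)$ the least such member, and write $u\sqsubseteq u'$ if $u\in D(u')$. This preorder is the *principal structure* at $T$. The following facts belong to the representation theory of Ando–Fujishige [1] and Hirai–Oki [5].

**Lemma 2.3.**

(i) *A set of literals lies in a member of $\mathscr M$ iff each of its subsets of size at most two does.*

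(ii) *If every variable has an admissible literal, then every member of $\mathscr M$ extends to a labeling in $\mathscr M$.*

(iii) *If $u\sqsubseteq u'$ and $S\in\mathscr M$ conflicts with $u$, then $S$ conflicts with $u'$.*

**Proof.** Under the condition in (i), the sets $D(u)$ have no conflicts with one another, so their union is a member. For (ii), note that $D(u)\triangleleft S$ contains $S$ and covers the variable of $u$. If (iii) failed, $S\sqcup D(u')$ would be a member containing $u'$ but not $u$. ∎

A *block* is an equivalence class, under $\sqsubseteq$, of admissible literals outside the least member of $\mathscr M$. For a block $B$, put $D(B)=D(u)$ with $u\in B$, and $D^-(B)=D(B)-B$. The set $D^-(B)$ is the union of the least member and the sets $D(u)$ with $u\in D^-(B)$. Hence it belongs to $\mathscr M$.

### 2.4. Residues

We use hashing by small moduli, as in [2].

**Lemma 2.4.** *Given $r$ nonzero integers of absolute value at most $N$, there is a positive integer $q\le r\log N+3$ that divides none of them.*

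**Proof.** The integral $\int_0^1x^j(1-x)^j\,dx$ lies in $(0,4^{-j}]$ and becomes an integer when multiplied by $\operatorname{lcm}(1,\dots,2j+1)$. Hence this least common multiple is at least $4^j$ [18]. For $j=\lfloor\frac r2\log N\rfloor+1$ it exceeds $N^r$, so it cannot divide the product of the given integers. ∎

## 3. Principal Structure and Tight Pairs

This section shows that a bounded number of tight pairs suffices to dominate all labelings of small value. We keep the notation of § 2.3.

A block $B$ is *active* if there are $e$ and $C\subseteq B$ such that

$$f_e(D^-(B)\cup C)<f_e(D^-(B)).\tag{4}$$

A literal is active if it lies in an active block. The first lemma says that the active part of the principal structure is narrow and uses at most two labels at each variable.

**Lemma 3.1.**

(i) *If $M\subseteq N$ are members of $\mathscr M$ and $N-M$ has no active literal, then $M$ is an anchor of $N$.*

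(ii) *A member of $\mathscr M$ contains at most $\lambda(T)$ pairwise incomparable active literals.*

(iii) *A variable with an active literal has at most two admissible literals, and all of them are active.*

**Proof.** (i) For an inactive block $B$, each $f_e$ attains its minimum over the sets between $D^-(B)$ and $D(B)$ at $D^-(B)$. Since $f(D(B))=f(D^-(B))$, it attains this minimum at $D(B)$ as well.

Let $M\subseteq S\subsetneq N$, and take a minimal block $B\subseteq N$ not contained in $S$. Then $B$ is inactive and $D^-(B)\subseteq S$. Hence

$$f_e(S\cup B)\le f_e(S)+f_e(D(B))-f_e(S\cap D(B))\le f_e(S).$$

Repeating this step gives $f_e(N)\le f_e(S)$.

(ii) Let $B_1,\dots,B_r$ be pairwise incomparable active blocks in one member, with $e_i$ and $C_i$ as in (4). The set $N=\bigcup_iD^-(B_i)$ belongs to $\mathscr M$ and is disjoint from every $B_i$. Fix $e$, and add to $N$ one by one the sets $C_i$ with $e_i=e$. By submodularity each of them lowers $f_e$ by at least one. Since $f_e\ge0$, there are at most $f_e(N)$ of them. Summing over $e$ gives $r\le\lambda(T)$.

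(iii) Let $u\in B$ and $u'\in B'$ be different admissible literals on one variable, where $B$ and $B'$ are blocks. By Lemma 2.3(iii), every literal of $B$ conflicts with $D(B')$.

Conversely, suppose that $w\in D(B')$ conflicts with $D(B)$. By the same lemma $D(w)$ conflicts with $u$. As $D(w)\subseteq D(B')$, this means $u'\in D(w)$, and so $w\in B'$.

The same statements hold with $B$ and $B'$ exchanged. Thus $B$ and $B'$ cover the same set $J$ of variables and differ at each of them, whereas $D^-(B)$ and $D^-(B')$ have no conflict.

Let $N$ be the union of the sets $D^-(B')$ over all blocks $B'$ on $J$. Then $N$ and all the sets $N\cup B'$ are members of $\mathscr M$. Suppose $B$ is active, take $e$ and $C$ as in (4), and put

$$h(S)=f_e(N\cup S)-f_e(N)$$

for partial labelings $S$ of $J$. We have $h(C)<0$ by submodularity. Equality in (1) on $\mathscr M$ gives $h(B')+h(B'')=0$ for any two different blocks on $J$.

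For $B'\ne B$, the set $C'=C\sqcup B'$ is the part of $B'$ outside the variables of $C$. It satisfies

$$h(C')\le h(C)+h(B')<h(B').$$

Thus $N$ is not an anchor of $N\cup B'$, and $B'$ is active by (i).

If there were a third block $B''$, then $h$ would vanish on all three blocks. With $C''=C\sqcup B''$ we would get $h(C')+h(C'')<0$. This contradicts (1), because $C'\cap C''=C'\sqcup C''=\emptyset$. ∎

The next lemma concerns sets of integer points only. A *threshold* is a condition of the form $p_i\ge c$ or $p_i\le c$. A set $P\subseteq\{0,\dots,n\}^w$ is *bijunctive* if it is the solution set of a system of clauses, each a disjunction of at most two thresholds. Such a system is a 2-SAT instance in the Boolean variables "$p_i\ge c$." By resolution, a projection of a bijunctive set is bijunctive.

A *signed lattice* is a nonempty set of points that is closed under coordinatewise minimum and maximum after the order is reversed on some coordinates. All its points lie coordinatewise between its two extreme points.

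**Lemma 3.2.** *A bijunctive set $P\subseteq\{0,\dots,n\}^w$ is a union of at most $8^w(w!)^2$ bijunctive signed lattices.*

**Proof.** The case $w\le1$ is clear. For $w\ge2$ we eliminate the last coordinate $z$ in the manner of Fourier and Motzkin. Let $P'$ be the projection to the other coordinates, and let $H$ be the set of values allowed by the clauses that involve only $z$.

Fix $i<w$ and one of the two directions of a threshold on $p_i$. The clauses that combine such a threshold with a lower threshold on $z$ say that $z\ge\ell(p_i)$, for a monotone function $\ell$. We obtain $2(w-1)$ lower bounds on $z$ in this way, and likewise $2(w-1)$ upper bounds.

Choose a lower bound $\ell$ and an upper bound $u$. Consider the points of $P'$ at which $\ell$ is a largest lower bound and $u$ is a smallest upper bound. They form a bijunctive set, since a comparison $\phi(p_i)\le\psi(p_j)$ of monotone functions is the conjunction, over $c$, of the clauses "$\phi(p_i)<c$ or $\psi(p_j)\ge c$."

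By induction, cover this set by bijunctive signed lattices $\Lambda$. The part of $P$ over $\Lambda$ is

$$\{(p,z)\mid p\in\Lambda,\ z\in H,\ \ell(p)\le z\le u(p)\}.\tag{5}$$

Each of $\ell$ and $u$ depends on one coordinate, and either preserves or reverses the order of $\Lambda$. If they behave alike, then (5) is a signed lattice, with $z$ ordered accordingly.

Otherwise one extreme point $p^\circ$ of $\Lambda$ maximizes $\ell$ and minimizes $u$. Since $p^\circ\in P'$, some $(p^\circ,z^\circ)$ lies in $P$. It follows that $\ell(p)\le z^\circ\le u(p)$ on all of $\Lambda$. Split (5) into the parts $z\le z^\circ$ and $z\ge z^\circ$. In each part one of the two bounds is redundant, so each part is a bijunctive signed lattice.

The number of pieces is multiplied by at most $2\cdot4(w-1)^2\le8w^2$. ∎

Put $K=8^k(k!)^2$.

**Lemma 3.3.** *Suppose $\lambda(T)\le k$. There are at most $K$ tight pairs, and at most $(Kkd)^2$ partial labelings $T'\supseteq T$ with $\lambda(T')>\lambda(T)$, such that every labeling $X\supseteq T$ either contains one of the $T'$ or is dominated by a member of $[L,R]$ for one of the pairs $(L,R)$.*

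**Proof.** If a variable $v$ has no admissible literal, take the $d$ partial labelings $T\cup\{(v,a)\}$. Otherwise Lemma 2.3(ii) applies, and we fix a labeling $Y\in\mathscr M$.

Consider the active literals of $Y$ whose variables have a second admissible literal. By Lemma 3.1(ii) and Dilworth's theorem, they split into $w\le k$ chains

$$u_{i,1}\sqsubseteq u_{i,2}\sqsubseteq\dots\sqsubseteq u_{i,n_i}\qquad(i=1,\dots,w).$$

Let $\bar u_{i,c}$ be the other admissible literal on the variable of $u_{i,c}$. It is unique by Lemma 3.1(iii). By the same lemma, an active literal that is neither a $u_{i,c}$ nor a $\bar u_{i,c}$ is the only admissible literal on its variable. Such a literal belongs to every labeling in $\mathscr M$.

For $p$ with $0\le p_i\le n_i$, put

$$U(p)=\{u_{i,c}\mid c\le p_i\}\cup\{\bar u_{i,c}\mid c>p_i\}.$$

Let $P$ be the set of those $p$ for which $U(p)$ lies in a member of $\mathscr M$. It is bijunctive by Lemma 2.3(i). Every labeling in $\mathscr M$ contains $U(p)$ for some $p\in P$.

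Cover $P$ by at most $K$ signed lattices according to Lemma 3.2. For each of them, with extreme points $p'$ and $p''$, choose labelings $L\supseteq U(p')$ and $R\supseteq U(p'')$ in $\mathscr M$. The pair $(L,R)$ is tight because $L\cap R\in\mathscr M$. Let $M$ be the least member of $\mathscr M$ containing the active literals of $L\cap R$. Let $A$ be an anchor of $M$ of size at most $k$. By Lemma 3.1(i), $M$ is an anchor of $L\cap R$.

If $X$ contains one of these sets $A$, then two applications of Lemma 2.1, followed by Lemma 2.2, show that $X$ is dominated by a member of $[L,R]$.

Every labeling $Z\in\mathscr M$ contains one of the sets $A$. Indeed, $Z\supseteq U(p)$ for a point $p$ between some $p'$ and $p''$. Then $Z$ contains every active literal of the corresponding $L\cap R$, and so $Z\supseteq M\supseteq A$.

Now suppose that $X$ contains none of the sets $A$. Let $H$ be the set of variables occurring in them, so that $|H|\le Kk$. The restriction of $X$ to $H$ lies in no labeling of $\mathscr M$. By Lemma 2.3(ii) it lies in no member of $\mathscr M$. By Lemma 2.3(i), it has a subset $U$ of size at most two that lies in no member. Then $T'=T\cup U$ is contained in $X$ and satisfies $\lambda(T')>\lambda(T)$. There are at most $(Kkd)^2$ possibilities for $U$. ∎

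Apply Lemma 3.3 recursively, starting from $T=\emptyset$ and discarding every $T$ with $\lambda(T)>k$. A partial labeling contained in a labeling $X$ with $f(X)\le k$ is never discarded. The depth is at most $k$, so at most $(k+1)K(Kkd)^{2k}$ pairs arise.

All the steps are constructive. The oracle for $\lambda$ tests whether a set of literals lies in a member of $\mathscr M$, and hence extends it greedily to a labeling in $\mathscr M$. Inside such a labeling, ordinary submodular minimization finds least members, active blocks and anchors. The chains are found by bipartite matching, and the projections and extreme points by 2-SAT. We have obtained the following theorem.

**Theorem 3.4.** *For every nonnegative integer-valued $d$-submodular system and every $k$, there are $2^{O(k^2\log k)}d^{O(k)}$ tight pairs such that every labeling $X$ with $f(X)\le k$ is dominated by a member of $[L,R]$ for one of these pairs $(L,R)$. All the $f_e$ are submodular on each $[L,R]$. Given oracles for the $f_e$ and for $\lambda$, the pairs can be found in $2^{O(k^2\log k)}d^{O(k)}(nm)^{O(1)}$ steps.* ∎

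**Example 3.5.** Take $k$ variables, and for each literal $u$ a function that equals $1$ if $u\in S$ and $0$ otherwise. These functions are $d$-submodular. All $d^k$ labelings have total value $k$, and none dominates another. Since $|[L,R]|\le2^k$, at least $(d/2)^k$ pairs are needed. ∎

## 4. Flow Augmentation

In this section we pass from the Boolean lattices of Theorem 3.4 to sublattices on which all the functions are modular. The idea of imposing implications until the desired cut becomes a minimum one is taken from [11].

### 4.1. Definitions

Let $E$ be a finite set with two distinguished elements $s$ and $t$. A *cut* is a subset of $E$ that contains $s$ and not $t$. The lattice $[L,R]$ is identified with the lattice of cuts of $E=(R-L)\cup\{s,t\}$.

In this subsection, in Proposition 4.1 and in § 4.3, the functions $f_1,\dots,f_m$ are arbitrary nonnegative integer-valued submodular functions on the cuts, and $n$ stands for $|E|$. We refer to the indices $e$ as *colors*.

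A *track* is a nonempty sequence of pairs $(u_1,v_1),\dots,(u_r,v_r)$ of elements of $E$, together with a color $e_c$ for each pair. A cut has *position* $c$ and *color* $e_c$ on this track if it contains $u_1,v_1,\dots,v_{c-1},u_c$ and none of $v_c,u_{c+1},\dots,v_r$. The cuts that have a position are those satisfying the implications

$$s\Rightarrow u_1,\qquad v_c\Rightarrow u_c,\qquad v_c\Leftrightarrow u_{c+1},\qquad v_r\Rightarrow t.\tag{6}$$

They form a lattice, and the position takes $\cap$ and $\cup$ to minimum and maximum. Hence every function of the position is modular.

A *flow* $\mathscr F$ is a finite family of tracks. Let $\mathscr D(\mathscr F)$ be the lattice of the cuts that have a position on every track. On this lattice define

$$g_e(S)=f_e(S)-\#\{\text{tracks on which $S$ has color $e$}\}.$$

Each $g_e$ is submodular. The flow is *feasible* if every $g_e$ is nonnegative. In that case $f\ge|\mathscr F|$ on $\mathscr D(\mathscr F)$, and

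$$\mathscr L(\mathscr F)=\{S\mid S\in\mathscr D(\mathscr F),\ f(S)=|\mathscr F|\}$$

is the lattice of the common zeros of the $g_e$. On $\mathscr L(\mathscr F)$, the function $f_e$ counts the tracks of color $e$, and is therefore modular.

### 4.2. Result

We need the following statement on submodular functions, which is proved in § 4.3.

**Proposition 4.1.** *For nonnegative integer-valued submodular functions $f_1,\dots,f_m$, there are $(k\log n)^{O(k)}$ feasible flows, each with at most $k$ tracks, with the following property. For every cut $X$ with $f(X)\le k$, one of these flows $\mathscr F$ satisfies $X\in\mathscr D(\mathscr F)$, and some member of $\mathscr L(\mathscr F)$ dominates $X$. The flows can be found from value oracles in $(k\log n)^{O(k)}(nm)^{O(1)}$ steps.*

Applying this to each Boolean lattice of Theorem 3.4, we obtain our main result.

**Theorem 4.2.** *For every nonnegative integer-valued $d$-submodular system and every $k$, there is a family of $2^{O(k^2\log k)}(d\log n)^{O(k)}$ distributive lattices of labelings such that:*

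(i) *each is a sublattice of $[L,R]$ for a tight pair $(L,R)$;*

(ii) *on each of them every $f_e$ is modular, and $f$ is a constant not exceeding $k$;*

(iii) *every labeling $X$ with $f(X)\le k$ is dominated by a member of one of them.*

*Given oracles for the $f_e$ and for $\lambda$, the lattices can be found, in the form $\mathscr L(\mathscr F)$, in $2^{O(k^2\log k)}d^{O(k)}(nm)^{O(1)}$ steps.*

The running time uses $(\log n)^{O(k)}\le k^{O(k)}n$. By (ii), the Jordan–Hölder type theorem [8] applies to all the $f_e$ at once, so each lattice gives a principal partition common to them. By (iii), every Pareto-optimal value vector of sum at most $k$ is attained on one of the lattices.

To state the consequence for optimization, consider cost functions $c_e:\{0,\dots,k\}\to\mathbb Q_{\ge0}\cup\{\infty\}$ such that

$$c_e(0)=0,\qquad c_e(j)/j\ \text{ is nondecreasing for } j\ge1.\tag{7}$$

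Examples are an arbitrary nonnegative weight $c_e(j)=w_ej$, a budget ($c_e(j)=0$ for $j\le k_e$ and $\infty$ otherwise), and the sum of the two.

**Corollary 4.3.** *Consider a nonnegative integer-valued $d$-submodular system with oracles for the $f_e$ and for $\lambda$, and costs satisfying (7). One can minimize $\sum_ec_e(f_e(X))$ over the labelings with $f(X)\le k$ in $2^{O(k^2\log k)}d^{O(k)}(nm)^{O(1)}$ steps.*

**Proof.** Suppose the minimum is finite. Since the $c_e$ are nondecreasing, it is attained at some $X$ in one of the lattices $\mathscr L(\mathscr F)$. Denote by $e_i(S)$ the color of $S$ on the $i$th track.

By Lemma 2.4, the distinct colors of $X$ have distinct residues modulo some $q\le k^2\log m+3$. We try every lattice, every such $q$, and every assignment of residues $r_i$ to the tracks. Let $j_i$ be the number of tracks that are assigned the residue $r_i$.

The conditions $e_i(S)\equiv r_i\pmod q$ and $c_{e_i(S)}(j_i)<\infty$ only forbid certain positions. Forbidding position $c$ is the implication $u_c\Rightarrow v_c$. On the resulting sublattice we minimize the modular function

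$$\omega(S)=\sum_i c_{e_i(S)}(j_i)/j_i.$$

On this sublattice $f_{e_i(S)}(S)\le j_i$, so (7) shows that the cost of $S$ is at most $\omega(S)$. For the right choices, $X$ lies in the sublattice and its cost equals $\omega(X)$. Hence the cheapest labeling found is optimal. There are $(k\log m)^{O(k)}$ trials for each lattice. ∎

### 4.3. Proof

We prove Proposition 4.1. Fix a feasible flow $\mathscr F$, and write $\mathscr D=\mathscr D(\mathscr F)$.

We say that $(u,v)$ is an *arc of color $e$* if no zero of $g_e$ in $\mathscr D$ contains $u$ and avoids $v$. We write $u\to v$ if $(u,v)$ is an arc of some color. In particular $u\to u$ for every $u$. Since the zeros of $g_e$ are closed under union and intersection, we have the following fact.

$(*)$ *If $U$ and $U'$ are nonempty and no arc of color $e$ goes from $U$ to $U'$, then some zero of $g_e$ contains $U$ and avoids $U'$.*

A sequence of arcs $(u_1,v_1),\dots,(u_r,v_r)$ is *triangular* if $u_i\not\to v_j$ whenever $i<j$. The next lemma is a relative of the no-shortcut arguments for independent flows [4] and of the skew matchings in [19].

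**Lemma 4.4.** *At most $f(X)$ arcs of a triangular sequence leave a cut $X\in\mathscr D$.*

**Proof.** It suffices to show that $g_e(X)\ge r$ whenever $r$ arcs of color $e$ form a triangular sequence and all leave $X$. This is clear for $r\le1$.

For $r>1$, take by $(*)$ a zero $Z$ of $g_e$ that contains $u_1,\dots,u_{r-1}$ and avoids $v_r$. The first $r-1$ arcs leave $X\cap Z$, and the last one leaves $X\cup Z$. By induction,

$$g_e(X)\ge g_e(X\cap Z)+g_e(X\cup Z)\ge r.$$ ∎

A *state* consists of a feasible flow $\mathscr F$ and two families $\mathscr Q^+$, $\mathscr Q^-$ of lists of elements of $E$. The family $\mathscr Q^+$ contains the list $(s)$ and the list $(u_1,v_1,\dots,u_r,v_r)$ of each track. The family $\mathscr Q^-$ contains $(t)$ and the reversed list of each track. The initial state has no tracks and no further lists.

For the analysis, fix $X\in\mathscr D$ with $f(X)\le k$. The *valid part* of a list in $\mathscr Q^+$ is its longest prefix inside $X$. The valid part of a list in $\mathscr Q^-$ is its longest prefix outside $X$. Let $W^+$ and $W^-$ be the unions of the valid parts in the two families. Every cut between $W^+$ and $E-W^-$ has the same positions as $X$.

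Let $\Gamma^+$ be the set of heads of the arcs with tail in $W^+$. Let $\Gamma^-$ be the set of tails of the arcs with head in $W^-$. We measure progress by

$$\begin{aligned}\Phi=|\mathscr F|&+\sum_e\min\{f_e(S)\mid S\in\mathscr D,\ W^+\subseteq S\subseteq X\}\\&+\sum_e\min\{f_e(S)\mid S\in\mathscr D,\ X\subseteq S\subseteq E-W^-\}.\end{aligned}$$

This is an integer between $0$ and $3k$. Adding lists or tracks does not decrease it, as long as $X$ stays in $\mathscr D$.

**Lemma 4.5.** *Let $(u,v)$ be an arc leaving $X$. If $v\notin\Gamma^+$, then $\Phi$ increases when a list whose valid part contains $u$ is added to $\mathscr Q^+$. If $u\notin\Gamma^-$, then $\Phi$ increases when a list whose valid part contains $v$ is added to $\mathscr Q^-$.*

**Proof.** By symmetry we treat only the first statement. Let $e$ be a color of $(u,v)$. By $(*)$, some zero $Z$ of $g_e$ contains $W^+$ and avoids $v$.

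Let $S\in\mathscr D$ satisfy $W^+\cup\{u\}\subseteq S\subseteq X$. The arc $(u,v)$ leaves $S\cup Z$, and so

$$g_e(S\cap Z)\le g_e(S)-g_e(S\cup Z)<g_e(S).$$

Both $S$ and $S\cap Z$ lie between $W^+$ and $X$, so they have the same positions. Hence $f_e(S\cap Z)<f_e(S)$, and the first minimum for $e$ increases. ∎

Two auxiliary notions are needed to describe the moves. The *corners* of a finite set $\Omega\subseteq\mathbb N^2$ are its minimal elements $(p_c,q_c)$, numbered so that $p_c$ increases and $q_c$ decreases. Note that $(p_c,q_{c'})\notin\Omega$ for $c<c'$.

A *thinning* of a sequence of at most $n$ terms is a nonempty subsequence whose indices form a residue class modulo some $q\le4k\log n+3$. There are $O(k^2\log^2n)$ thinnings. By Lemma 2.4, one of them keeps any prescribed term and drops up to $4k$ other prescribed terms.

We denote by $Q(p)$ the $p$th entry of a list $Q$. The following two moves do not refer to $X$. Colors, shortest paths and witnesses are selected by any fixed rule.

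**Move A.** Choose $Q^+\in\mathscr Q^+$ and $Q^-\in\mathscr Q^-$. Take the corners $(p_c,q_c)$ of $\{(p,q)\mid Q^+(p)\to Q^-(q)\}$. The arcs $(Q^+(p_c),Q^-(q_c))$ form a triangular sequence. In particular their tails are distinct, so there are at most $n$ of them. Choose a thinning, give each of its arcs one of its colors, and add it as a track, together with its two lists.

The new flow is feasible. Indeed, a cut with color $e$ on the new track is left by an arc of color $e$, so its old value $g_e$ is at least one.

**Lemma 4.6.** *If an arc goes from $W^+$ to $W^-$, then some Move A keeps $X$ in $\mathscr D$ and increases $\Phi$.*

**Proof.** Choose lists whose valid parts contain the ends of this arc. Some corner $c^*$ then lies within both valid parts. The arcs with $c\le c^*$ have their tails in $X$, and those with $c\ge c^*$ have their heads outside $X$.

By Lemma 4.4 at most $k$ of the arcs leave $X$. Choose a thinning that keeps $c^*$ and drops the other leaving arcs. The remaining arcs before $c^*$ lie inside $X$, and those after $c^*$ lie outside $X$. Thus $X$ has a position on the new track, and $|\mathscr F|$ increases. ∎

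**Move B.** This move has four steps.

1. Choose $Q^+\in\mathscr Q^+$ and $Q^-\in\mathscr Q^-$. Take the corners of the set of those $(p,q)$ for which $Q^-(q)$ is reachable from $Q^+(p)$. For the $c$th corner take a shortest path $P_c$ between the two entries. No arc goes from $P_c$ to $P_{c'}$ when $c<c'$, and in particular the paths are disjoint.

2. Choose a *level* $h$ with $0\le h\le\lceil\log n\rceil$. Cut each path into consecutive *segments* of $2^h$ vertices, the last one possibly shorter. For $h=0$, the *pivot* of a segment is its only vertex. For $h>0$, it is the last vertex of the first segment of level $h-1$ contained in it. The *front* of a segment runs from its beginning to the pivot, and the *back* from the pivot to its end. Both include the pivot.

3. Choose $\tilde Q^+\in\mathscr Q^+$ and $\tilde Q^-\in\mathscr Q^-$. Consider those $(p,q)$ for which some segment of level $h$ has an arc from $\tilde Q^+(p)$ to its front and an arc from its back to $\tilde Q^-(q)$. Take the corners $(p_c,q_c)$ of this set, and a witnessing segment $B_c$ for each. These segments are distinct, so there are at most $n$ of them.

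4. Choose a thinning of the sequence $(B_c)$. Add the concatenation of the backs of its segments to $\mathscr Q^+$. Add the reversal of the concatenation of their fronts to $\mathscr Q^-$.

**Lemma 4.7.** *If a path goes from $W^+$ to $W^-$ but no arc does, then some Move B increases $\Phi$.*

**Proof.** In Step 1, choose lists whose valid parts contain the ends of such a path. Then one of the $P_c$ goes from $W^+$ to $W^-$, and each $P_c$ begins in $X$ or ends outside $X$.

Since the paths are shortest ones, their arcs, taken in order, form a triangular sequence. Hence at most $k$ of these arcs leave $X$. On each path, no more arcs enter $X$ than leave it. It follows that, at any level, at most $2k$ segments meet both $X$ and $E-X$.

Call a segment *linked* if it has vertices $x\in\Gamma^+$ and $y\in\Gamma^-$ with $x$ not after $y$. The top level has a linked segment. In Step 2, choose the least level $h$ that has one. By minimality, a segment of level $h$ is linked iff its front meets $\Gamma^+$ and its back meets $\Gamma^-$.

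In Step 3, choose lists whose valid parts witness this for some linked segment. Then some corner $c^*$ lies within both valid parts, and $B_{c^*}$ is linked. Write

$$\tilde Q^+(p_c)\to x_c,\qquad y_c\to\tilde Q^-(q_c)\qquad(x_c,y_c\in B_c)$$

for the witnessing arcs. By the definition of corners, each of these two sequences of arcs is triangular.

Call $c$ *bad* if $c<c^*$ and $B_c\not\subseteq X$, or if $c>c^*$ and $B_c\cap X\ne\emptyset$. There are three kinds of bad indices.

- The segment $B_c$ meets both $X$ and $E-X$. This happens at most $2k$ times.
- We have $c<c^*$ and $B_c\cap X=\emptyset$. Then the $c$th arc of the first sequence leaves $X$, which happens at most $k$ times.
- We have $c>c^*$ and $B_c\subseteq X$. Then the $c$th arc of the second sequence leaves $X$, which happens at most $k$ times.

In Step 4, choose a thinning that keeps $c^*$ and drops all bad indices. Let $a$ be the pivot of $B_{c^*}$, and put $x=x_{c^*}\in\Gamma^+$ and $y=y_{c^*}\in\Gamma^-$.

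Suppose $a\in X$. The valid part of the new list in $\mathscr Q^+$ reaches $a$ and follows the back of $B_{c^*}$ as long as it stays in $X$. If it reaches $y$, use an arc $(y,v)$ with $v\in W^-$. Here $v\notin\Gamma^+$, because no arc goes from $W^+$ to $W^-$. Otherwise use the first arc $(u,v)$ that leaves $X$ on the subpath from $a$ to $y$. Then $v$ and $y$ lie in one segment of level $h-1$, with $v$ not after $y$. Hence $v\notin\Gamma^+$ by the minimality of $h$. In both cases Lemma 4.5 applies.

Suppose $a\notin X$. The valid part of the new list in $\mathscr Q^-$ reaches $a$ and follows the front of $B_{c^*}$ backwards as long as it stays outside $X$. If it reaches $x$, use an arc $(u,x)$ with $u\in W^+$, for which $u\notin\Gamma^-$. Otherwise use the last arc $(u,v)$ that leaves $X$ on the subpath from $x$ to $a$. Then $x$ and $u$ lie in one segment of level $h-1$, with $x$ not after $u$, and so $u\notin\Gamma^-$. Again Lemma 4.5 applies. ∎

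Generate all the states reachable from the initial one by at most $3k$ moves, and output those of their flows that have at most $k$ tracks. A state has $O(k)$ lists, each of length at most $2n$, and $O(k^6\log^3n)$ successors. Its arcs are found by $mn^2$ submodular minimizations. This gives the stated bounds on the number of flows and on the running time.

Let $f(X)\le k$. Since $0\le\Phi\le3k$, Lemmas 4.6 and 4.7 lead in at most $3k$ moves to a state in which $X\in\mathscr D$ and no path goes from $W^+$ to $W^-$. Let $Y$ be the set of elements reachable from $W^+$. No arc leaves $Y$, so $(*)$ shows that $Y$ is a zero of every $g_e$. That is, $Y\in\mathscr L(\mathscr F)$.

As $W^+\subseteq Y\subseteq E-W^-$, the cuts $X$ and $Y$ have the same positions. Therefore

$$f_e(X)-f_e(Y)=g_e(X)\ge0$$

for every $e$. This completes the proof of Proposition 4.1, and hence of Theorem 4.2. ∎

### 4.4. Discussion

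Corollary 4.3 applies to bisubmodular functions given by value oracles alone. It also applies to valued constraint problems whose constraints have bounded arity and nonnegative half-integral $d$-submodular relaxations, after all values are doubled. For instance, the constraints $x=\pi(y)$, for a permutation $\pi$, and $(x=a)\vee(y=b)$ have such relaxations [10].

Thus one can find a cheapest set of at most $k$ such constraints whose deletion leaves a satisfiable system, subject to any number of separate budgets on disjoint groups of constraints. A budget is expressed by adding the sum over its group as a further function, which at most doubles the total value. The weighted problem for 2-SAT was solved in [12] by a reduction to digraphs.

Next, let $\kappa_1,\dots,\kappa_m$ be *connectivity functions* on $V$, that is, integer-valued symmetric submodular functions vanishing on $\emptyset$. For a partial labeling $S$, let $S_a$ be the set of variables with label $a$, and put

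$$f_e(S)=\sum_{a=1}^d\kappa_e(S_a).$$

This function is $d$-submodular. To see this, first apply submodularity to $S_a$ and $S'_a$. Each variable lies in at most two of the sets $U_a=S_a\cup S'_a$. Replacing successively each pair $U_a,U_b$ by $U_a-U_b,U_b-U_a$ does not increase the sum, and produces the parts of $S\sqcup S'$.

The same replacement shows that, with $\kappa=\sum_e\kappa_e$,

$$\lambda(T)=\sum_a\min\Bigl\{\kappa(U)\Bigm| T_a\subseteq U\subseteq V-\bigcup_{b\ne a}T_b\Bigr\}.$$

Hence $\lambda$ is computable in polynomial time. Fixing the labels of $d$ terminals, we obtain a weighted and multi-budgeted counterpart of the result in [7].

**Corollary 4.8.** *Let connectivity functions $\kappa_1,\dots,\kappa_m$ be given by value oracles, and let the costs satisfy (7). Among the partitions $(X_1,\dots,X_d)$ that separate $d$ given terminals and satisfy $\sum_{e,a}\kappa_e(X_a)\le k$, one minimizing $\sum_ec_e\bigl(\sum_a\kappa_e(X_a)\bigr)$ can be found in $2^{O(k^2\log k)}d^{O(k)}(nm)^{O(1)}$ steps.* ∎

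For a square matrix $A_e$ indexed by $V$, the sum of the ranks of $A_e[U,V-U]$ and $A_e[V-U,U]$ is a connectivity function. Corollary 4.8 therefore splits a linear system into $d$ subsystems, with a separate rank budget and price for each coefficient matrix.

Finally, for a digraph, let $f_e(X)$ indicate whether its $e$th arc leaves $X$. Suppose that the arcs leaving $X$ form a minimal $s$–$t$ cut with at most $k$ arcs. Every cut dominating $X$ then has the same values, so $X$ itself lies in one of the lattices $\mathscr L(\mathscr F)$ of Proposition 4.1. It becomes a minimum cut when the implications (6) are added as arcs of infinite capacity. This recovers Theorem 1.2 of [11] with $(k\log n)^{O(k)}$ augmentations. The randomized procedure of [11] has a success probability independent of $n$, which we do not obtain.

Two of our restrictions cannot simply be dropped.

- Without (7), the costs $c_e(1)=c_e(2)=1$ on pairs of arcs give a problem that is W[1]-hard in $k$ [16].
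- Domination cannot be replaced by containment. For $f(X)=|X|-1$, a lattice of cuts on which $f=k$ has only one member, so $\binom{n-2}{k}$ lattices are needed to contain all cuts of value $k$.

## 5. Conclusion

The Pareto-optimal values of a nonnegative integer-valued $d$-submodular system, up to total value $k$, are displayed by $2^{O(k^2\log k)}(d\log n)^{O(k)}$ principal partitions common to all its functions. The reason is that the active part of the principal structure has bounded width and at most two labels per variable. As in [9], nonnegativity is essential here, since it is what bounds the width.

We do not know whether the factor $2^{O(k^2\log k)}$ can be reduced to $2^{O(k\log k)}$, or whether the dependence on $n$ can be removed from the number of lattices in Theorem 4.2.
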